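# Regularized Corrections Remove the Second Stepsize in Gradient Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

TD with Regularized Corrections (TDRC) is normally run with a single stepsize. Its convergence theorem, however, has two problem-dependent conditions: one on the regularization parameter $\beta$ and one on a stepsize ratio $\eta$. Ghiassian et al. (2020) asked whether regularization makes the second condition unnecessary. We show that it does, and we determine how much regularization is needed. For features of norm at most one and a single stepsize, the condition on $\beta$ alone guarantees convergence if and only if $\beta\ge\gamma^2/2$, where $\gamma$ is the discount factor. The default $\beta=1$ always meets this threshold. For features normalized by their second moment matrix, the exact threshold is $\eta\beta\ge\gamma^2$, for every $\eta>0$. We also show that both original conditions need only hold on an explicit cone. The results allow Markovian data and linearly dependent features.

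## 1 Introduction

Off-policy temporal difference (TD) learning can diverge under linear function approximation (Baird, 1995). Gradient TD methods such as TDC prevent this by learning a secondary weight vector (Sutton et al., 2009). That vector has its own stepsize, $\eta$ times the primary one, and the one time-scale analysis requires $\eta$ to exceed a constant that depends on the unknown problem (Maei, 2011).

Ghiassian et al. (2020) proposed TDRC, which penalizes the secondary weights with strength $\beta$, and recommended $\eta=\beta=1$. The method has since been extended to non-linear approximation and eligibility traces (Patterson, White & White, 2022; Elelimy et al., 2025). Its convergence theorem does not account for the shared stepsize: it keeps Maei's lower bound on $\eta$ and adds an upper bound on $\beta$. The authors conjectured that regularization removes the need for a larger secondary stepsize, and they asked for tight conditions.

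Later work has mostly changed the algorithm or the sampling model. Lim and Lee (2023) and Yao (2023) design other single-stepsize updates, and Na and Lee (2026) regularize the objective to handle singular problems. Liu, Chen and Zhang (2025) extend the ODE method to Markovian noise, given stable expected dynamics. Mahadevan et al. (2026) prove convergence of unprojected TDC with traces when the stepsize ratio tends to infinity. To our knowledge, the 2020 conditions remain the best available for TDRC itself.

In this paper we show that (1) the two conditions need only hold on a cone, which can enlarge the guaranteed parameter region from a thin strip to the whole quadrant; (2) the condition on $\eta$ can be deleted above a threshold that depends only on the discount factor and the size of the features; and (3) this threshold is exact. The main tool is an inequality that locates the unstable modes of the expected update.

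## 2 Background

We evaluate a target policy $\pi$, with discount $\gamma\in(0,1]$, from data generated by a behavior policy $b$. We assume coverage: $b$ gives positive probability to every action that $\pi$ can take. Sample $t$ consists of features $x_t$, a reward $R_{t+1}$, next features $x_t'$, and the importance sampling ratio $\rho_t$. With $\delta_t=R_{t+1}+\gamma w_t^\top x_t'-w_t^\top x_t$, $\eta>0$ and $\beta\ge0$, TDRC is

$$
\begin{aligned}
h_{t+1}&=h_t+\eta\alpha_t\,(\rho_t\delta_t-h_t^\top x_t)\,x_t-\eta\alpha_t\beta h_t,\\
w_{t+1}&=w_t+\alpha_t\rho_t\delta_t x_t-\alpha_t\rho_t\gamma\,(h_t^\top x_t)\,x_t'.
\end{aligned}\tag{1}
$$

Setting $\beta=0$ gives TDC. The stepsizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. We allow either of two sampling models.

- **Independent.** The samples are i.i.d., and the coefficients of the affine update (1) have finite second moments. This is the moment bound used in the proof of Ghiassian et al. (2020).
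- **Markovian.** The samples come from one trajectory of a finite MDP that is irreducible under $b$. Rewards are functions of the transition, and $\sum_t|\alpha_{t+1}-\alpha_t|<\infty$. Expectations refer to the stationary distribution.

Define

$$
C=\mathbb E[xx^\top],\quad B=\gamma\,\mathbb E[\rho\,xx'^\top],\quad A=C-B,\quad H=\tfrac12(A+A^\top),\quad \mathbf b=\mathbb E[\rho Rx].
$$

A TD fixed point is a solution of $Aw=\mathbf b$.

The features may be linearly dependent. We assume only that $\rho x'$ lies in the range of $C$ almost surely. This is automatic if $C$ is non-singular or the state distribution is stationary for $b$. The components of $h_t$ and $w_t$ orthogonal to this range do not affect the other components, and that of $w_t$ never changes. We therefore work in orthonormal coordinates on the range of $C$, of dimension $d$. Thus $C\succ0$, and all matrix conditions refer to this space.

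Ghiassian et al. (2020, Theorem 3.1) prove convergence under independent sampling from the two inequalities

$$
AA^\top+\beta H\succ0,\tag{2}
$$

$$
H+\eta C\succ0.\tag{3}
$$

Both hold if $A$ is positive definite. Inequality (3) is Maei's condition $\eta>-\lambda_{\min}(C^{-1}H)$. Their statement writes (2) as $\beta<-\lambda_{\max}(H^{-1}AA^\top)$. That formula agrees with (2) when $H\prec0$, but no $\beta\ge0$ satisfies it when $H$ is indefinite. Their proof uses (2), so we compare against this more general reading.

## 3 TDRC without a Second Stepsize

The correction term in (1) has mean $-B^\top h$. Its size relative to the features is measured by

$$
L=B^\top C^{-1}B,
$$

whose eigenvalues we write as $\ell_1\ge\ell_2\ge\dots\ge0$, with $\ell_2=0$ if $d=1$. The useful property of $L$ is that

$$
L\preceq\gamma^2C',\qquad C'=\mathbb E[\rho\,x'x'^\top],\tag{4}
$$

however different the two policies are. In contrast, the lower bound on $\eta$ in (3) can be arbitrarily large for bounded features.

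We will show that every unstable mode of TDRC lies in the cone

$$
\mathcal K=\{y\in\mathbb C^d\setminus\{0\}:\ \|A^\top y\|^2\le\ell_1\,y^*Cy\}.
$$

On this cone, (2) implies (3) once $\beta>0$ and $\eta\beta\ge\ell_1$. A finer argument uses the fact that stability can only be lost through an oscillation. An oscillation involves two real directions, and this brings in $\ell_2$.

### 3.1 Characterizing When TDRC Converges

The proofs for this subsection are in Appendix A.

**Theorem 3.1 (Convergence of TDRC).** *Under either sampling model, suppose that **one** of the following holds.*

*(i) $y^*(AA^\top+\beta H)y>0$ and $y^*(H+\eta C)y>0$ for all $y\in\mathcal K$.*

*(ii) $AA^\top+\beta H\succ0$, $\beta>0$, and*
$$
\beta\ \ge\ \max\left\{\frac{\ell_1+\ell_2}{2\eta},\ \frac{\ell_1}{1+\eta}\right\}.
$$

*Then, with probability one, $w_t$ converges to the TD fixed point closest to $w_0$.*

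Part (i) contains both cases of the earlier theorem. It also gives a new guarantee for TDC. If (2) holds at some $\beta_0>0$, then (i) holds for every $\beta\in[0,\beta_0]$ and every $\eta>\ell_1/\beta_0$, whether or not Maei's condition does.

Part (ii) does not involve (3). Together with (4), it gives a threshold that is known before learning starts.

**Corollary 3.2 (Removing the Condition on $\eta$).** *Let $X>0$ and assume (2). TDRC converges as in Theorem 3.1 in each of the following cases.*

*(a) $C'\preceq X^2I$ and $\eta\beta\ge\gamma^2X^2$.*

*(b) All feature vectors have norm at most $X$, and $\beta\ge\gamma^2X^2\max\{\frac1{2\eta},\frac1{1+\eta}\}$.*

*In particular, for features of norm at most one, (2) alone guarantees convergence with $\eta=\beta=1$.*

### 3.2 Tightness of the Conditions

We say that TDRC *diverges* on a problem if there is $\bar\alpha>0$ with the following property. Under either sampling model, for all admissible stepsizes bounded by $\bar\alpha$ and for Lebesgue-almost every $(h_0,w_0)$, we have $\sup_t\|w_t\|=\infty$ with probability one. The next theorem is proved in Appendix B.

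**Theorem 3.3 (Divergence of TDRC).** *Fix $\gamma\in(0,1]$ and $\eta,\beta,X>0$.*

*(a) If $\eta\beta<\gamma^2X^2/2$, then TDRC diverges on a four-state MDP that satisfies (2), has feature norms at most $X$, and has $C'=\frac12X^2I$.*

*(b) For any $\eta,\beta>0$, TDRC diverges on a four-state MDP that violates (2) and has feature norms at most $X$.*

Applying part (a) with $X=1$ and $X=\sqrt2$ matches Corollary 3.2. For $\beta>0$ we obtain the following exact thresholds.

| Class of problems | Stepsize ratio | (2) guarantees convergence on the class if and only if |
|---|---|---|
| $\Vert x\Vert\le1$ | $\eta=1$ | $\beta\ge\gamma^2/2$ |
| $\Vert x\Vert\le1$ | $0<\eta\le1$ | $\eta\beta\ge\gamma^2/2$ |
| $C'\preceq I$ | any $\eta>0$ | $\eta\beta\ge\gamma^2$ |

Part (b) shows that the condition on $\beta$ cannot be deleted as well.

## 4 Examples in the Prediction Setting

We give two examples that separate Theorem 3.1 from conditions (2) and (3). The first uses a family of MDPs that also supplies our counterexamples.

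### 4.1 A Four-State Problem

The states are $(j,\mathrm{in})$ and $(j,\mathrm{out})$ for $j\in\{1,2\}$, with features $u_j$ and $v_j$ in $\mathbb R^2$ respectively. All rewards are zero. The action *go* moves from $(j,\cdot)$ to $(j,\mathrm{out})$. The action *reset* moves to a uniformly chosen in-state. The target policy always takes *go*, and the behavior policy takes it with probability $p\in(0,1)$.

The behavior chain is irreducible. Each in-state has stationary probability $(1-p)/2$, and each out-state has $p/2$. Hence $C'=\frac12\sum_jv_jv_j^\top$, and as $p\to0$,

$$
C\to\tfrac12\sum_ju_ju_j^\top,\qquad B\to\tfrac\gamma2\sum_ju_jv_j^\top.\tag{5}
$$

Positive definiteness, indefiniteness, and having an eigenvalue with positive real part are open properties. It is therefore enough to verify them at the limit (5).

### 4.2 The Default Parameters

Put $g=1+\gamma$ and fix $\eta_0\in(0,g^2)$. For large $r$ we can choose $q$ with

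$$
(g+\eta_0)(r+\eta_0)<q^2/4<(g+g^2)\,r.
$$

Index $j$ by a sign, and take

$$
u_\pm=\big(\sqrt{1-\epsilon},\ \pm\epsilon\big),\qquad v_\pm=\big(-\sqrt{1-\epsilon},\ \epsilon(-q\pm(1-r))/\gamma\big).
$$

These vectors have norm at most one for small $\epsilon$. In the limit (5),

$$
C=\begin{pmatrix}1-\epsilon&0\\0&\epsilon^2\end{pmatrix},\qquad
A=\begin{pmatrix}g(1-\epsilon)&q\epsilon\sqrt{1-\epsilon}\\0&r\epsilon^2\end{pmatrix}.
$$

With $D=\operatorname{diag}(1,1/\epsilon)$, letting $\epsilon\to0$ gives

$$
D(AA^\top+H)D\to\begin{pmatrix}g+g^2&q/2\\q/2&r\end{pmatrix},\qquad
D(H+\eta_0C)D\to\begin{pmatrix}g+\eta_0&q/2\\q/2&r+\eta_0\end{pmatrix}.
$$

The first limit is positive definite and the second is indefinite. So (2) holds at $\beta=1$, while (3) requires $\eta>\eta_0$, where $\eta_0$ can be arbitrarily close to $(1+\gamma)^2$. Corollary 3.2 gives convergence for every $\eta\ge\gamma^2/2$.

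### 4.3 The Effect of the Cone

Let $\gamma<1$. Consider two states with features $(1,0)$ and $(0,p)$, and two actions, where action $j$ leads to state $j$. The target policy always takes action 2, and the behavior policy takes it with probability $p$. Then

$$
C=\begin{pmatrix}1-p&0\\0&p^3\end{pmatrix},\qquad
A=\begin{pmatrix}1-p&-\gamma p(1-p)\\0&(1-\gamma)p^3\end{pmatrix},\qquad \ell_1=\gamma^2p^2.
$$

For $y=(p^{3/2},1)$ and $p\to0$, we have $y^\top Hy\sim-\gamma p^{5/2}$, $y^\top Cy\sim2p^3$ and $\|A^\top y\|^2\sim p^3$. Conditions (2) and (3) therefore force $\beta=O(\sqrt p)$ and $\eta=\Omega(1/\sqrt p)$.

Now let $p<(1-\gamma)^2/4$ and $y\in\mathcal K$. Then $(1-p)^2|y_1|^2\le p^2(|y_1|^2+p^3|y_2|^2)$, so $|y_1|\le2p^{5/2}|y_2|$. It follows that

$$
y^*Hy\ge p^3(1-\gamma-2\sqrt p)\,|y_2|^2>0.
$$

Theorem 3.1(i) gives convergence for all $\eta>0$ and all $\beta\ge0$.

## 5 Conclusions and Discussion

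The conjecture of Ghiassian et al. (2020) holds above an explicit level of regularization and fails below it. For features of norm at most one and a shared stepsize, that level is $\gamma^2/2$. It does not depend on the importance sampling ratios, the dimension, or the conditioning of the features.

Two limitations remain. First, condition (2) still depends on the problem, and Theorem 3.3(b) shows that some such condition is unavoidable. Second, for the class $\|x\|\le1$ with $\eta>1$, our bounds do not meet: $\beta\ge\gamma^2/(2\eta)$ is necessary and $\beta\ge\gamma^2/(1+\eta)$ is sufficient. These differ by less than a factor of two.

## A Convergence of TDRC

Write $\tau=\eta\beta$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

The reduction to a quadratic eigenvalue problem in A.1 is due to Maei (2011) and Ghiassian et al. (2020). The stochastic approximation argument in A.2 is of a standard type (Walk & Zsidó, 1989; Benveniste, Métivier & Priouret, 1990; Kouritzin, 1996). The new arguments are in A.3.

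### A.1 The Update as a Linear System

With $z_t=(h_t,w_t)$, update (1) reads $z_{t+1}=z_t+\alpha_t(G_tz_t+g_t)$, where

$$
G_t=\begin{pmatrix}-\eta x_tx_t^\top-\tau I&\eta\rho_tx_t(\gamma x_t'-x_t)^\top\\-\gamma\rho_tx_t'x_t^\top&\rho_tx_t(\gamma x_t'-x_t)^\top\end{pmatrix},\qquad
g_t=\rho_tR_{t+1}\begin{pmatrix}\eta x_t\\x_t\end{pmatrix}.
$$

The mean of $g_t$ is $(\eta\mathbf b,\mathbf b)$, and the mean of $G_t$ is

$$
G=\begin{pmatrix}-\eta C-\tau I&-\eta A\\A^\top-C&-A\end{pmatrix}.
$$

In the coordinates $(h,\,w-h/\eta)$, the matrix $G$ becomes

$$
\begin{pmatrix}-\eta C-\tau I-A&-\eta A\\A^\top+\beta I&0\end{pmatrix}.
$$

Taking a Schur complement and transposing gives $\det(sI-G)=\det Q(s)$, where

$$
Q(s)=(s+\tau)(sI+A^\top)+\eta\,(sC+AA^\top).\tag{6}
$$

### A.2 Main Proof

**Lemma A.1.** *Let $e_{t+1}=e_t+\alpha_t(G_te_t+n_t)$ be a deterministic recursion with $\alpha_t>0$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Suppose that, for some $\mu\ge0$, the series*

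$$
\sum_t\alpha_t(G_t-G),\qquad\sum_t\alpha_tn_t,\qquad\sum_t\alpha_t(\|G_t\|-\mu)\tag{7}
$$

*converge.*

*(a) If $G$ is Hurwitz, then $e_t\to0$.*

*(b) Suppose $G$ has an eigenvalue with positive real part, $n_t\equiv0$, and every $I+\alpha_tG_t$ is invertible. Then the vectors $e_0$ with bounded trajectories form a proper subspace.*

**Proof.** Let $K=2\mu+1$ and fix $0<T\le1/(2K)$. Divide a tail of the time axis into consecutive blocks $[t_k,t_{k+1})$ whose stepsizes sum to $T_k\in[T,2T]$. Let $\zeta_k$ be the largest norm of a partial sum of $\alpha_tn_t$ within block $k$, so that $\zeta_k\to0$.

For large $k$, the sum of $\alpha_t\|G_t\|$ over block $k$ is at most $KT$. The deviation $\Delta_k=\max_{t_k\le t\le t_{k+1}}\|e_t-e_{t_k}\|$ then satisfies $\Delta_k\le KT(\|e_{t_k}\|+\Delta_k)+\zeta_k$. Hence

$$
\Delta_k\le2KT\|e_{t_k}\|+2\zeta_k.\tag{8}
$$

Sum the recursion over the block, and use (8) and the first series in (7). For large $k$ this gives

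$$
\|e_{t_{k+1}}-(I+T_kG)e_{t_k}\|\le3K^2T^2\|e_{t_k}\|+2\zeta_k.\tag{9}
$$

For (a), take $P\succ0$ with $G^\top P+PG=-I$. There is $\lambda>0$ such that $\|I+T_kG\|_P\le1-2\lambda T$ for all small $T$. After decreasing $T$ if necessary, (9) gives

$$
\|e_{t_{k+1}}\|_P\le(1-\lambda T)\|e_{t_k}\|_P+O(\zeta_k).
$$

Thus $e_{t_k}\to0$, and (8) gives $e_t\to0$.

For (b), choose $\lambda>0$ below the largest real part of an eigenvalue of $G$ and different from all these real parts. Solving Lyapunov equations on the unstable and stable subspaces of $G-\lambda I$ gives a symmetric matrix $P$ with

$$
(G-\lambda I)^\top P+P(G-\lambda I)\succeq I,
$$

such that $V(e)=e^\top Pe$ is positive definite on the unstable subspace. By (9), for small $T$ and large $k$,

$$
V(e_{t_{k+1}})\ge(1+2\lambda T_k)V(e_{t_k})+\big(T-O(T^2)\big)\|e_{t_k}\|^2\ge(1+2\lambda T_k)V(e_{t_k}).
$$

A trajectory with $V(e_{t_k})>0$ at one such $k$ is unbounded. By invertibility, some $e_0$ produces such a trajectory. The initial vectors with bounded trajectories form a subspace, which is therefore proper. ∎

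**Proof of Theorem 3.1.** Let $Z_t$ denote sample $t$. For any square-integrable $f$ with mean zero, $\sum_t\alpha_tf(Z_t)$ converges almost surely. Under independent sampling, its partial sums form an $L^2$-bounded martingale.

Under Markovian sampling, take $Z_t$ to be the state, action and next state. This is a finite irreducible chain, with kernel $\mathcal P$ say. So $f=F-\mathcal PF$ for some $F$, and

$$
f(Z_t)=\big[F(Z_{t+1})-\mathcal PF(Z_t)\big]+\big[F(Z_t)-F(Z_{t+1})\big].
$$

The first bracket is a bounded martingale difference. The weighted sum of the second converges by summation by parts.

Either hypothesis makes $A$ non-singular, because a non-zero $y$ with $A^\top y=0$ lies in $\mathcal K$ and has $y^*(AA^\top+\beta H)y=0$. Put $\bar z=(0,A^{-1}\mathbf b)$, $e_t=z_t-\bar z$ and $n_t=G_t\bar z+g_t$. Then $n_t$ has mean zero, so the series (7) converge almost surely with $\mu=\mathbb E\|G_t\|$.

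Section A.3 shows that $G$ is Hurwitz, and Lemma A.1(a) gives $z_t\to\bar z$. Restoring the constant component of $w_t$ orthogonal to the range of $C$ gives the TD fixed point closest to $w_0$. ∎

### A.3 Proving that $G$ is Hurwitz

Suppose $s$ is an eigenvalue of $G$ with $\operatorname{Re}s\ge0$. Choose $y\ne0$ with $Q(s)y=0$, and define

$$
m=A^\top y,\qquad\xi=sy+m,\qquad a=\|m\|^2,\qquad c=y^*Cy>0.
$$

The equation $Q(s)y=0$ becomes

$$
(s+\tau)\,\xi=-\eta\,(sCy+Am).\tag{10}
$$

**Lemma A.2 (Location of Unstable Modes).** *We have*

$$
m^*Lm\ \ge\ \frac{a^2}{c}+|s|^2c+2\beta\|\xi\|^2.\tag{11}
$$

*In particular, $y\in\mathcal K$.*

**Proof.** Put $\varphi=(s+\tau)\xi/\eta$. By (10), $\varphi=-sCy-Am$. Since $B=C-A$,

$$
Bm=Cm+sCy+\varphi=C\xi+\varphi.
$$

Therefore

$$
m^*Lm=(Bm)^*C^{-1}(Bm)=\xi^*C\xi+2\operatorname{Re}(\xi^*\varphi)+\varphi^*C^{-1}\varphi.
$$

The first term is non-negative. The second equals $2(\operatorname{Re}s+\tau)\|\xi\|^2/\eta$, which is at least $2\beta\|\xi\|^2$.

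For the third term, $y^*Am=a$ gives $y^*\varphi=-(sc+a)$. By Cauchy–Schwarz and $\operatorname{Re}s\ge0$,

$$
\varphi^*C^{-1}\varphi\ge\frac{|sc+a|^2}{c}\ge\frac{a^2}{c}+|s|^2c.
$$

This proves (11). Finally, $a^2/c\le m^*Lm\le\ell_1a$, so $a\le\ell_1c$. ∎

Since $A$ is non-singular, $s=\tau=0$ is impossible, so $s+\tau\ne0$. Multiply (10) by $y^*/(s+\tau)$ and take real parts:

$$
\operatorname{Re}(s)\|y\|^2+y^*Hy+\eta c\operatorname{Re}\frac{s}{s+\tau}+\eta a\operatorname{Re}\frac1{s+\tau}=0.\tag{12}
$$

When $\beta>0$, define

$$
S=H+\frac{AA^\top}{\beta},\qquad\theta=\operatorname{Re}\frac s{s+\tau}\in[0,1].
$$

Then $\operatorname{Re}\frac1{s+\tau}=(1-\theta)/\tau$, and (12) becomes

$$
\operatorname{Re}(s)\|y\|^2+\theta\,y^*(H+\eta C)y+(1-\theta)\,y^*Sy=0.\tag{13}
$$

#### A.3.1 Case (i)

By Lemma A.2, both hypotheses apply to $y$. If $\beta>0$, the left side of (13) is positive. If $\beta=0$, the left side of (12) is at least $y^*(H+\eta C)y>0$. Each is a contradiction, so $G$ is Hurwitz.

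#### A.3.2 Case (ii)

Here $S\succ0$. We first exclude eigenvalues on the imaginary axis and then argue by continuity.

The symmetric part of $Q(0)$ is $\tau S$, so zero is not an eigenvalue. Suppose $s=i\omega$ with $\omega\ne0$ real. Then $\theta=\omega^2/(\omega^2+\tau^2)\in(0,1)$.

Let $\sigma=y^*Sy>0$. Since $y^*(H+\eta C)y=\sigma-(a-\tau c)/\beta$, equation (13) gives

$$
\beta\sigma=\theta\,(a-\tau c),\qquad\text{and hence}\qquad a>\tau c.\tag{14}
$$

*Step 1: an identity without complex conjugation.* Define

$$
\tilde a=m^\top m,\qquad\tilde c=y^\top Cy,\qquad\tilde\sigma=y^\top Sy.
$$

The matrices $I$, $C$ and $S$ are real and positive definite, so $|\tilde a|\le a$, $|\tilde c|\le c$ and $|\tilde\sigma|\le\sigma$. The definition of $S$ and equation (10) give

$$
y^\top m=\tilde\sigma-\frac{\tilde a}{\beta},\qquad y^\top\xi=-\eta\,\frac{s\tilde c+\tilde a}{s+\tau}.
$$

Computing $m^\top\xi$ in two ways gives $\tilde a+s\,y^\top m=\xi^\top\xi-s\,y^\top\xi$. After substitution,

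$$
\kappa\,\tilde a=\xi^\top\xi-s\tilde\sigma+\frac{\eta s^2\tilde c}{s+\tau},\qquad\text{where}\quad\kappa=1-\frac s\beta-\frac{\eta s}{s+\tau}.\tag{15}
$$

*Step 2: bounding $\kappa$.* Direct calculation gives

$$
\operatorname{Re}\kappa=1-\eta\theta,\qquad\operatorname{Im}\kappa=-(2-\theta)\,\omega/\beta.
$$

Because $\omega^2/\beta^2=\eta^2\theta/(1-\theta)$ and $(2-\theta)^2\ge4(1-\theta)$,

$$
|\kappa|^2\ge(1-\eta\theta)^2+4\eta^2\theta\ge1+2\eta\theta(2\eta-1).
$$

Thus $|\kappa|\ge1$ if $\eta\ge\frac12$. If $\eta<\frac12$, then $|\kappa|\ge1-\eta\theta\ge\eta$. In all cases,

$$
|\kappa|\ge\min\{1,\eta\}\qquad\text{and}\qquad|\kappa|\ge|\omega|/\beta.\tag{16}
$$

*Step 3: a lower bound on $m^*Lm$.* Let $\nu=\min\{\beta,\tau\}$. By (16), $\nu/|\kappa|\le\beta$ and $\nu|\omega|/|\kappa|\le\tau\beta$. Use these bounds and $|s+\tau|\ge\tau$ in (15):

$$
\nu|\tilde a|\le\beta\|\xi\|^2+\tau\beta\sigma+\omega^2c.
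$$

By (14),

$$
\tau\beta\sigma=\tau\theta(a-\tau c)<\frac ac(a-\tau c)=\frac{a^2}{c}-\tau a.
$$

Comparing with (11), we obtain

$$
m^*Lm>\tau a+\nu|\tilde a|.\tag{17}
$$

*Step 4: an upper bound on $m^*Lm$.* Multiply $m$ by a complex number of modulus one so that $m^\top m=|\tilde a|$. This leaves $m^*Lm$ unchanged. The real and imaginary parts of $m$ are now orthogonal, with squared norms $(a+|\tilde a|)/2$ and $(a-|\tilde a|)/2$.

For orthonormal real vectors $p_1,p_2$, we have $p_1^\top Lp_1\le\ell_1$ and $p_1^\top Lp_1+p_2^\top Lp_2\le\ell_1+\ell_2$ (Fan, 1949). Hence

$$
m^*Lm\le\frac{\ell_1+\ell_2}{2}\,(a-|\tilde a|)+\ell_1|\tilde a|.
$$

This also holds if the imaginary part vanishes, since then $a=|\tilde a|$.

Hypothesis (ii) gives $(\ell_1+\ell_2)/2\le\tau$ and $\ell_1\le\min\{2\tau,\tau+\beta\}=\tau+\nu$. Therefore $m^*Lm\le\tau a+\nu|\tilde a|$, contradicting (17). So $G$ has no eigenvalue on the imaginary axis.

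*Step 5: continuity.* Keep the problem and $\beta$ fixed, and increase the stepsize ratio from $\eta$ to $\eta'=\max\{\eta,\ell_1/\beta\}$. Hypothesis (ii) holds along the whole path, so no eigenvalue meets the imaginary axis.

At the endpoint, every $y\in\mathcal K$ satisfies

$$
y^*(H+\eta'C)y\ge y^*Hy+\|A^\top y\|^2/\beta=y^*Sy>0.
$$

By Case (i), $G$ is Hurwitz at $\eta'$. Eigenvalues vary continuously, so $G$ is also Hurwitz at $\eta$. ∎

### A.4 Proof of Corollary 3.2

Coverage gives $\mathbb E[\rho\,xx^\top]=C$. Therefore

$$
\begin{pmatrix}C&B\\B^\top&\gamma^2C'\end{pmatrix}
=\mathbb E\left[\rho\begin{pmatrix}x\\\gamma x'\end{pmatrix}\begin{pmatrix}x\\\gamma x'\end{pmatrix}^{\!\top}\right]\succeq0,
$$

and taking a Schur complement proves (4).

In case (a), $\ell_2\le\ell_1\le\gamma^2X^2\le\eta\beta$. In case (b), $\ell_1\le\ell_1+\ell_2\le\gamma^2\operatorname{tr}C'\le\gamma^2X^2$. In both cases Theorem 3.1(ii) applies. ∎

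## B Divergence of TDRC

We prove Theorem 3.3 using the MDP of Section 4.1. As in the classical example of Tsitsiklis and Van Roy (1996), the target policy moves from small features to larger ones. For part (a), it also rotates them.

Multiplying the features by $X$ and $\beta$ by $X^2$ multiplies $G$ by $X^2$ and preserves (2). We may therefore take $X=1$. Let $e_1,e_2$ be the standard basis and put $u_j=\epsilon e_j$. In the limit (5), $C=cI$ with $c=\epsilon^2/2$.

### B.1 An Unstable Eigenvalue below the Threshold

Let $U$ be the rotation through an angle $\vartheta\in(0,\pi)$, and put $v_j=U^\top e_j$. Then $C'=I/2$ and $A=cI-\frac{\gamma\epsilon}2U$. Parameterize the angle by $\gamma\cos\vartheta=(1+k)\epsilon$. This gives

$$
H=-kcI,\qquad AA^\top=c\left(\frac{\gamma^2}2-(1+2k)c\right)I.
$$

Condition (2) holds exactly when

$$
k<k_0:=\frac{\gamma^2/2-c}{\beta+2c}.
$$

As $\epsilon\to0$, $k_0\to\gamma^2/(2\beta)>\eta$. So for small $\epsilon$ we have $k_0>\eta$, and every $k$ near $k_0$ corresponds to an angle in $(0,\pi)$.

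First take $k=k_0$, so that $\eta AA^\top=\tau k_0cI$. The matrix $A^\top$ has the eigenvalue $-k_0c+i\chi$, where $\chi=\frac{\gamma\epsilon}2\sin\vartheta\ne0$. On the corresponding eigenvector, $Q(s)$ acts as multiplication by

$$
(s+\tau)(s+i\chi)-\Delta s,\qquad\Delta=(k_0-\eta)c>0.
$$

As $\epsilon\to0$, this polynomial tends to $s(s+\tau)$, so one of its roots tends to zero. That root is non-zero, because the constant term is $i\tau\chi$. It satisfies $s+i\chi=\Delta s/(s+\tau)$. Taking real parts gives

$$
\operatorname{Re}(s)\,\big(|s+\tau|^2-\Delta\tau\big)=\Delta|s|^2>0.
$$

The factor in parentheses tends to $\tau^2>0$, so $\operatorname{Re}s>0$ for small $\epsilon$.

Fix such an $\epsilon<1$. Decrease $k$ slightly, and then choose $p>0$ small. By continuity, the resulting MDP satisfies (2), and $G$ still has an eigenvalue with positive real part.

### B.2 An Unstable Eigenvalue when (2) Fails

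Take $v_j=(2\epsilon/\gamma)e_j$, with $\epsilon\le\gamma/2$ and $c<\beta$. Then $A=-cI$ and $AA^\top+\beta H=c(c-\beta)I\prec0$.

The matrix $Q(s)$ is the identity times a monic real quadratic whose constant term is $\eta c(c-\beta)<0$. This quadratic has a positive root. Both the violation of (2) and the instability persist for small $p>0$.

### B.3 Divergence of the Iterates

In both constructions the rewards vanish, so $g_t=0$, and $G_t$ takes finitely many values. Choose $\bar\alpha$ so that $\bar\alpha\|G_t\|<1$ and $\bar\alpha\eta(\|x_t\|^2+\beta)\le1$ for every possible sample.

The series (7) converge almost surely, as shown in A.2. By Lemma A.1(b), for almost every sample path the initial vectors with bounded $z_t$ form a Lebesgue null set. By Fubini's theorem, for almost every $z_0$ the sequence $z_t$ is almost surely unbounded.

It remains to show that $w_t$ itself is unbounded. On a path where $w_t$ is bounded, (1) gives

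$$
\|h_{t+1}\|\le(1-\tau\alpha_t)\|h_t\|+M\alpha_t
$$

for some finite $M$. Then $\|h_t\|\le\max\{\|h_0\|,M/\tau\}$, so $z_t$ is bounded too. Hence $\sup_t\|w_t\|=\infty$ almost surely. ∎
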